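\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,tikz}
\usepackage[font=small]{caption}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\title{Implicit Midpoint Gradient Descent in Zero-Sum Games:\\ Stability and Convergence from One Right Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit implicit midpoint gradient descent in unconstrained bilinear zero-sum games. Xue and Bailey proved that, for every learning rate $\eta>0$, this rule stays at a constant distance from each Nash equilibrium, its time-average has residual $O(1/(\eta T)+1/T)$ and tends to the closest equilibrium, and its two-step average has residual $O(1/\eta)$. We prove all four statements by applying the Pythagorean theorem to three vectors. Each proof takes a few lines, and none uses a matrix decomposition, an inversion formula, or trigonometry. The same lines give the best possible constants.
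\end{abstract}

\section{Introduction}

In a zero-sum game, whatever one player wins the other loses. The theory of these games goes back to von Neumann's minimax theorem \cite{vN28}, and adversarial training \cite{GAN} has renewed interest in whether players who follow their gradients can learn an equilibrium. The usual first test of a learning rule is the unconstrained bilinear game.

Optimistic gradient descent \cite{MOP} and alternating gradient descent \cite{BGP} pass this test with $O(1/T)$ time-average convergence, provided that the learning rate is small relative to the payoff matrix. The continuous-time dynamics need no such condition, and Bailey and Piliouras \cite{BP} showed that they form a Hamiltonian system. Xue and Bailey \cite{XB} discretized this system with the implicit midpoint rule. They proved that the resulting method, Implicit Midpoint Gradient Descent (IMGD), is stable and converges in time-average for every learning rate.

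Their analysis solves for the next iterate and studies the resulting update matrix. Its longest part, on the two-step average, splits the dynamics into planar rotations with the real Schur decomposition. Their later paper \cite{XB2} develops that decomposition into a principle for lifting guarantees from scalar games to network games. We instead express both ends of a step in terms of its midpoint. The equilibrium, the midpoint, and either end form a right triangle, and the guarantees can be read from its sides.

\subsection{Our Contributions}

The main result of \cite{XB} consists of its Theorems 1--4. We give a short, self-contained proof of all four, with the same numbering and hypotheses. Table~\ref{tab:compare} compares the arguments. The largest saving is in Theorem~\ref{thm:two}, where a decomposition and three auxiliary theorems are replaced by the line that already proves Theorem~\ref{thm:orbit}. The conclusions also become slightly stronger: Theorem~\ref{thm:avg} has a smaller constant, Theorem~\ref{thm:closest} has a rate, and Theorem~\ref{thm:two} is an identity. The ingredients are classical, and Section~\ref{sec:earlier} credits them.

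\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.25\linewidth}p{0.41\linewidth}p{0.24\linewidth}}
\toprule
\textbf{Guarantee} & \textbf{Proof in \cite{XB}} & \textbf{Here: Pythagoras at}\\
\midrule
The rule is well-defined & Schur complement inversion formula & a null vector\\
1. Constant distance & Fixed points and orthogonality of the update matrix & the midpoint\\
2. Time-average residual & Telescoping with an endpoint correction & the average half-step\\
3. Closest equilibrium & Spheres about pairs of equilibria, and Theorem 2 & the average midpoint\\
4. Two-step residual & Real Schur decomposition, rotation angles, a planar estimate, and a sum over blocks & the midpoint, as in 1\\
\bottomrule
\end{tabular}
\caption{The two proofs side by side.}
\label{tab:compare}
\end{table}

\subsection{Outline of Paper}

Section 2 fixes notation and records the identity we use. Section 3 writes IMGD in midpoint form and proves Theorems~\ref{thm:orbit}--\ref{thm:closest}. Section 4 proves Theorem~\ref{thm:two}. Section 5 discusses earlier arguments and shows that the constants are tight, and Section 6 concludes.

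\section{Preliminaries}

\subsection{Two-Player Zero-Sum Games}

Player $i$ chooses $x_i\in\mathbb{R}^{k_i}$, and the utilities are
\[
u_1(x_1,x_2)=-u_2(x_1,x_2)=x_1^\top Ax_2+b_1^\top x_1-b_2^\top x_2 .
\]
The matrix $A$ may have any shape and rank. With $x=(x_1,x_2)$, the players' gradients are
\[
\begin{pmatrix}\nabla_{x_1}u_1(x)\\ \nabla_{x_2}u_2(x)\end{pmatrix}=Gx+c,\qquad
G=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad
c=\begin{pmatrix}b_1\\b_2\end{pmatrix}.
\]
Since $u_i$ is affine in $x_i$, a point $x^\star$ is a Nash equilibrium exactly when $Gx^\star+c=0$. We call $\|Gx+c\|$ the \emph{residual} of $x$. Vector norms are Euclidean, and $\|G\|$ is the operator norm.

As in \cite{XB}, we assume throughout that an equilibrium $x^\star$ exists. The set of equilibria is then $x^\star+\ker G$, and $P(x)$ denotes the equilibrium closest to $x$. The map $G$ is injective on the finite-dimensional space $V=(\ker G)^\perp$, so we may fix $\sigma>0$ with $\|Gv\|\ge\sigma\|v\|$ for all $v\in V$.

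\subsection{The Right Triangle}

Fix a learning rate $\eta>0$ and let $S=\frac{\eta}{2}G$. Since $S^\top=-S$, every vector $v$ is orthogonal to $Sv$. Hence
\begin{equation}\label{eq:P}
\|v\pm Sv\|^2=\|v\|^2+\|Sv\|^2. \tag{Pythagoras}
\end{equation}

\section{Implicit Midpoint Gradient Descent in Midpoint Form}

Starting from any $x^0$, the rule of \cite{XB} is
\begin{equation}\label{eq:IMGD}
x^{t+1}=x^t+\frac{\eta}{2}\bigl((Gx^{t+1}+c)+(Gx^t+c)\bigr), \tag{IMGD}
\end{equation}
and its time-average is $\bar x^T=\frac1T\sum_{t=0}^{T-1}x^t$. The rule is a square linear system for $x^{t+1}$ with matrix $I-S$. By \eqref{eq:P}, $v-Sv=0$ forces $v=0$, so the system has exactly one solution.

Let $x^\star$ be any equilibrium and set
\[
z^t=x^t-x^\star,\qquad m^t=\frac{z^t+z^{t+1}}{2}.
\]
Since $Gx^t+c=Gz^t$, the rule says that $z^{t+1}-z^t=2Sm^t$. In other words, $Sm^t$ is half of the step, and
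\begin{equation}\label{eq:M}
z^t=m^t-Sm^t,\qquad z^{t+1}=m^t+Sm^t. \tag{Midpoint Form}
\end{equation}

\subsection{Preserving the Distance to Equilibria}

The two ends of a step differ only by a sign, which \eqref{eq:P} ignores.

\begin{theorem}\label{thm:orbit}
IMGD keeps a constant distance from every Nash equilibrium $x^\star$. That is, $\|x^{t+1}-x^\star\|=\|x^t-x^\star\|$ for all $\eta>0$ and $t\ge0$.
\end{theorem}

\begin{proof}
By \eqref{eq:M} and \eqref{eq:P} at $v=m^t$,
\begin{equation}\label{eq:triangle}
\|z^{t+1}\|^2=\|m^t\|^2+\|Sm^t\|^2=\|z^t\|^2,
\end{equation}
which is the claim.
\end{proof}

\subsection{Convergence}

Next we average the midpoint form over time. The half-steps telescope, so their average is small.

\begin{theorem}\label{thm:avg}
The time-average has residual $O(1/(\eta T)+1/T)$. That is, for every Nash equilibrium $x^\star$ and all $\eta>0$ and $T\ge1$,
\[
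\|G\bar x^T+c\|\le\frac{\|x^0-x^\star\|}{T}\sqrt{\frac{4}{\eta^2}+\|G\|^2}
\le\frac{\|x^0-x^\star\|}{T}\left(\frac2\eta+\|G\|\right).
\]
\end{theorem}

\begin{proof}
Let $\bar m=\frac1T\sum_{t=0}^{T-1}m^t$ and $d=S\bar m$. Averaging $z^t=m^t-Sm^t$ and $2Sm^t=z^{t+1}-z^t$ gives
\begin{equation}\label{eq:avg}
\bar x^T-x^\star=\bar m-d,\qquad \|d\|=\frac{\|z^T-z^0\|}{2T}\le\frac{\|z^0\|}{T},
\end{equation}
where the inequality uses Theorem~\ref{thm:orbit}. Applying $S$ to the first equation gives $\frac\eta2(G\bar x^T+c)=d-Sd$. By \eqref{eq:P} at $v=d$,
\[
\|G\bar x^T+c\|^2=\frac{4}{\eta^2}\|d\|^2+\|Gd\|^2\le\left(\frac{4}{\eta^2}+\|G\|^2\right)\frac{\|z^0\|^2}{T^2}.\qedhere
\]
\end{proof}

The weaker of the two bounds is the one stated in \cite{XB}. Equation \eqref{eq:avg} also identifies the limit when the equilibrium is not unique.

\begin{theorem}\label{thm:closest}
The time-average converges to the Nash equilibrium closest to $x^0$. More precisely, for all $\eta>0$ and $T\ge1$,
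\[
\|\bar x^T-P(x^0)\|\le\frac{\|x^0-P(x^0)\|}{T}\sqrt{\frac{4}{\eta^2\sigma^2}+1}.
\]
\end{theorem}

\begin{proof}
Take $x^\star=P(x^0)$, so that $z^0\in V$. Every step $2Sm^t$ lies in $V$, because $\langle Sm^t,w\rangle=-\langle m^t,Sw\rangle=0$ for $w\in\ker G$. Hence all $z^t$ lie in $V$, and so does $\bar m$. This gives $\|d\|\ge\frac{\eta\sigma}{2}\|\bar m\|$. By \eqref{eq:avg} and \eqref{eq:P} at $v=\bar m$,
\[
\|\bar x^T-x^\star\|^2=\|\bar m\|^2+\|d\|^2\le\left(\frac{4}{\eta^2\sigma^2}+1\right)\frac{\|z^0\|^2}{T^2}.\qedhere
\]
\end{proof}

\section{Two-Step Averaging without Decomposition}

The two-step average $\bar x^2=(x^0+x^1)/2$ is the midpoint of the first step. Its residual is therefore already visible in \eqref{eq:triangle}.

\begin{theorem}\label{thm:two}
The two-step average has residual $O(1/\eta)$. More precisely, for every Nash equilibrium $x^\star$ and all $\eta>0$,
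\[
\|\bar x^2-x^\star\|^2+\frac{\eta^2}{4}\|G\bar x^2+c\|^2=\|x^0-x^\star\|^2,
\]
and so $\|G\bar x^2+c\|\le 2\|x^0-x^\star\|/\eta$.
\end{theorem}

\begin{proof}
This is \eqref{eq:triangle} at $t=0$, since $m^0=\bar x^2-x^\star$ and $Sm^0=\frac\eta2(G\bar x^2+c)$.
\end{proof}

This completes the proof of the main result of \cite{XB}. Figure~\ref{fig:triangle} shows the geometry. The first step is a chord of a sphere whose radius does not depend on $\eta$, and its length is $\eta$ times the residual at its midpoint. No chord is longer than the diameter.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.2]
\draw[dashed,gray] (1,0) arc (0:180:1);
\coordinate (O) at (0,0);
\coordinate (L) at (150:1);
\coordinate (R) at (30:1);
\coordinate (M) at (0,0.5);
\draw (M)--(L)--(O)--(R);
\draw[thick,blue,->] (O)--node[left,pos=0.6]{$m^0$}(M);
\draw[thick,red,->] (M)--node[above]{$Sm^0$}(R);
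\draw (0,0.44)--(0.06,0.44)--(0.06,0.5);
\foreach \p in {O,L,R,M} \fill (\p) circle (0.012);
\node[below] at (O) {$x^\star$};
\node[left] at (L) {$x^0$};
\node[right] at (R) {$x^1$};
\node[above] at (M) {$\bar x^2$};
\end{tikzpicture}
\caption{One step of IMGD, in any dimension. The two right triangles have equal hypotenuses (Theorem~\ref{thm:orbit}), and the red leg is no longer than the hypotenuse (Theorem~\ref{thm:two}).}
\label{fig:triangle}
\end{figure}

We remark that $m^0\in V$ when $x^\star=P(x^0)$, so the identity also gives
\[
\|\bar x^2-P(x^0)\|\le\frac{\|x^0-P(x^0)\|}{\sqrt{1+\eta^2\sigma^2/4}}.
\]
This is the planar estimate \cite[Theorem 7]{XB}, now in every dimension. The description of the orbit by planar rotations \cite[Theorems 5 and 6]{XB} is not needed for any of these guarantees.

\section{Discussion}

\subsection{Relation to Earlier Arguments}\label{sec:earlier}

The method and the four guarantees are due to Xue and Bailey \cite{XB}. The identity \eqref{eq:P} is the classical reason that the Cayley transform is an isometry \cite{vN30}. Orthogonality of the step to the midpoint is the standard way to show that the implicit midpoint rule conserves quadratic invariants; see Cooper \cite{Cooper} and \cite[Section IV.2]{HLW}. The telescoping in Theorem~\ref{thm:avg} is that of \cite{XB}, arranged so that no reindexing is needed. The idea of trapping the orbit in an affine space that contains only one equilibrium comes from Bailey \cite{Bailey}, and the qualitative part of Theorem~\ref{thm:closest} is also a case of the mean ergodic theorem \cite{vN32}.

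The closest argument we know outside the literature on games is that of Chen, Sun, Yuan, Zhang, and Zhao \cite{CSYZZ} for the relaxed proximal point algorithm. IMGD is that algorithm, with relaxation factor $2$, for the monotone operator $x\mapsto-\frac\eta2(Gx+c)$. Under this translation their Proposition 1(a) is the bound on $\|d\|$ in \eqref{eq:avg}, and its case $T=1$ implies the inequality in Theorem~\ref{thm:two}. Because they treat general monotone operators, they rely on firm nonexpansiveness of the resolvent (see \cite{Rock}) and on Baillon's nonlinear ergodic theorem. They obtain nonincreasing distances and convergence to an unspecified solution. For a skew-symmetric matrix, firm nonexpansiveness reduces to the equality \eqref{eq:P}.

Our contribution is to observe that this equality, applied to $m^t$, $\bar m$, and $S\bar m$, proves the whole result with neither spectral theory nor monotone operator theory. The only property of $G$ that we used is $G^\top=-G$. The proofs therefore apply unchanged to the network zero-sum games of \cite{XB2}.

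\subsection{Tightness of the Constants}

Take the scalar game $A=[\omega]$ with $\omega>0$, $c=0$, and $x^0\neq0$. Here $\|Gv\|=\omega\|v\|$ for all $v$, so we may take $\sigma=\|G\|=\omega$. The first bound of Theorem~\ref{thm:avg} and the bound of Theorem~\ref{thm:closest} are then equalities whenever $z^T=-z^0$.

Given $\eta>0$ and $T\ge2$, let $\varphi=\pi/(2T)$ and $\omega=\frac2\eta\tan\varphi$. If we identify $(x_1,x_2)$ with the complex number $x_1-ix_2$, then $S$ is multiplication by $i\tan\varphi$, and \eqref{eq:M} gives
\[
z^{t+1}=\frac{1+i\tan\varphi}{1-i\tan\varphi}\,z^t=e^{i\pi/T}z^t .
\]
Thus $z^T=-z^0$, and both bounds are attained. For general $\omega$, Theorem~\ref{thm:two} gives $\|G\bar x^2+c\|=\|z^0\|/\sqrt{\omega^{-2}+\eta^2/4}$. Letting $\eta\omega\to\infty$ shows that its constant $2$ cannot be lowered.

\section{Conclusion}

Seen from its midpoint, a step of IMGD goes from $m-Sm$ to $m+Sm$, and $m$ is orthogonal to $Sm$. For a single step, this gives the conservation of distance and the $O(1/\eta)$ two-step residual in one equation. After averaging, it gives the time-average rate and convergence to the closest equilibrium. The argument is the same in every dimension and for every learning rate.

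\end{document}
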